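# FROM IDENTIFICATION TO CERTIFICATION: THE WORST-CASE EXCHANGE BETWEEN ORDERINGS AND DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose each random evidence ordering gives a frozen generator its own law on $d$ possible answers, and an auditor must certify the mean of a bounded score of that law. With unlimited orderings, $m$ draws per ordering identify exactly the polynomial scores of degree at most $m$. We determine the worst-case depth that these scores require when only $K$ orderings are available. For margin $\varepsilon\le1$ and error level $\alpha\le1/8$, put $\kappa=K\varepsilon^2/\log(1/\alpha)$, $D=\min(d,m)$ and $L=\log(D\kappa)$. Whenever $\kappa\ge600$, the necessary and sufficient depth is, up to absolute constants,
$$m+\frac{m^2}{L}+\frac{m^2D}{L^2}.$$
The quadratic exchange familiar from binomial mixtures therefore fails on large alphabets, where it becomes $m+m^3/\log^2(m\kappa)$. A jackknife whose weights depend on neither the score nor the alphabet attains the bound. The converse embeds a random tensor in a bounded polynomial on the simplex. The upper bound extends to every continuous score, with its depth-$m$ identification width added to the margin. For a single distribution on an unrestricted finite alphabet, the worst-case sample size for estimating a bounded degree-$m$ polynomial to small constant error is $\Theta(m^3/\log^2m)$.

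## 1 INTRODUCTION

An audit of a randomized generator can sample more evidence orderings, or it can draw more outputs under each ordering. These resources are not interchangeable. *Certify the Event* (Anonymous, 2027, Theorem 3) marks the limit of the first: at depth $m$, verifier counts identify the mean of a continuous score exactly when the score is a polynomial of degree at most $m$.

That statement concerns the exact count distribution, which no audit observes. It leaves open how deep an audit with $K$ orderings must go to certify an identified score. It also concerns scores of a single success probability. The confidence signals that motivate it, such as semantic entropy (Farquhar et al., 2024), depend on a whole distribution of answers.

For two answers, results on binomial mixtures point to depth about $m^2/\log K$ (Vinayak et al., 2019). One might expect this on any alphabet. A bounded polynomial of degree $m$ is $O(m)$-Lipschitz in Hellinger distance, regardless of dimension. Hence any two answer laws that it separates by a constant can be distinguished with $O(m^2)$ draws.

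This expectation is false. The worst-case depth grows with the alphabet until $d$ reaches $m$. It then stops growing, at a value that is cubic in $m$ up to a squared logarithm. Theorem 1 gives its order in all five parameters $m,d,K,\varepsilon,\alpha$.

Two constructions prove the theorem. The first is an exactly unbiased jackknife with a variance bound that holds on every alphabet. It turns the bias correction studied by Anonymous (2027) into a finite-sample certificate. The second is a bounded polynomial whose mean no procedure can certify at a substantially smaller depth. The converse is a worst-case statement, and a particular score may be much cheaper.

## 2 SCORES, OBSERVATION UNIT, AND EARLIER BOUNDS

Let $\Delta_d$ be the probability simplex on $d\ge2$ answers. An answer may be a verifier bit, a pattern of passed tests, or a semantic class. A random ordering determines $p\in\Delta_d$, whose law $P$ is unknown and unrestricted.

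An audit samples $K$ independent orderings. From each it observes $n$ conditionally independent answers with law $p$, and nothing else. Write $M_P^n$ for the law of one such cluster. The case $d=2$ is the fixed-depth model of Anonymous (2027).

For a continuous score $F$, define its identification width at depth $m$ by
$$\Omega_m(F)=\sup\{\mathbb E_PF-\mathbb E_{P'}F:\ M_P^m=M_{P'}^m\}.$$
Classical duality, recalled in Appendix D, gives
$$\Omega_m(F)=2\min_{\deg R\le m}\ \max_{p\in\Delta_d}|F(p)-R(p)|.\tag{1}$$
Thus the normalized scores identified at depth $m$ form the class
$$\mathcal P_{m,d}=\{R:\ \deg R\le m,\ |R|\le1\text{ on }\Delta_d\}.$$
Only the values of $R$ are bounded. Its coefficients can be exponentially large.

A *gate* for a score $F$ and cutoff $c$ is a possibly randomized test. It has margin $\varepsilon$ and error $\alpha$ if, for every $P$,
$$\mathbb E_PF\ge c\ \Rightarrow\ \mathbb P(\text{accept})\le\alpha,\qquad \mathbb E_PF\le c-\varepsilon\ \Rightarrow\ \mathbb P(\text{accept})\ge1-\alpha.$$
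Let $n^\star(m,d,K,\varepsilon,\alpha)$ be the least depth at which such a gate exists for every $R\in\mathcal P_{m,d}$ and every $c$.

Two lines of earlier work are closest. For $d=2$, Tian et al. (2017) and Vinayak et al. (2019) study recovery of $P$. Lemma 4.4 of the latter bounds the depth-$n$ Bernstein coefficients of the degree-$m$ Chebyshev polynomial by $(n+1)e^{m^2/n}$. The terms $m+m^2/L$ in our result reflect this known mechanism.

For arbitrary alphabets, the small-range argument of Zhandry (2012) bounds the plug-in bias by $O(m^3/n)$. It is stated for quantum algorithms but uses only boundedness and polynomial dependence on $1/n$. Chailloux (2019) derives from it a cubic classical simulation for permutation-symmetric problems. This argument gives no gain from additional orderings, and it does not show that other estimators need cubic depth. Indeed, quantum algorithms with state-preparation access admit a quadratic simulation by copies (Tang et al., 2025). To our knowledge, the correct exponent for bounded polynomials was unknown.

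Related estimation problems include symmetric functionals of one distribution (Han et al., 2018) and functionals of finite smoothness in Gaussian models (Koltchinskii & Zhilova, 2021). Adaptive allocation of depth for scalar scores, as in Lee & Valiant (2021) and Nguyen (2027), optimizes total calls, which is a different resource.

## 3 THE EXCHANGE LAW

**Theorem 1 (Certification depth).** *Let $m\ge1$, $d\ge2$, $0<\varepsilon\le1$ and $0<\alpha\le1/8$. Suppose that $\kappa=K\varepsilon^2/\log(1/\alpha)\ge600$, and set*
$$D=\min(d,m),\qquad L=\log(D\kappa),\qquad \bar n=m+\frac{m^2}{L}+\frac{m^2D}{L^2}.\tag{2}$$
*There are absolute constants $c_0,C_0>0$ such that*
$$c_0\bar n\ \le\ n^\star(m,d,K,\varepsilon,\alpha)\ \le\ C_0\bar n.$$

Order $\varepsilon^{-2}\log(1/\alpha)$ orderings are needed for small $\varepsilon$ even when every $p$ is revealed. The parameter $\kappa$ measures the surplus over that requirement. The lower bound also covers adaptive audits that use at most $K$ orderings and at most $n$ draws from each, because the full $K\times n$ array can simulate them.

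Table 1: The four regimes of Theorem 1.

| Regime | Condition | Order of $n^\star$ |
|---|---|---|
| Exponentially many orderings | $m\le L$ | $m$ |
| Few answers | $d\le L\le m$ | $m^2/L$ |
| Intermediate alphabet | $L\le d\le m$ | $m^2d/L^2$ |
| Large alphabet | $L\le m\le d$ | $m^3/L^2$ |

The restriction to polynomials can be removed from the upper bound.

**Corollary 1 (Arbitrary continuous scores).** *Under the assumptions of Theorem 1, let $F$ be continuous with $|F|\le1$ on $\Delta_d$. At any depth $n\ge C_0\bar n$, every cutoff admits a gate for $F$ with error $\alpha$ and margin $\Omega_m(F)+2\varepsilon$.*

At depth $m$, no number of orderings achieves a margin below $\Omega_m(F)$ for all cutoffs. So, up to an additional margin of $2\varepsilon$, $K$ orderings at depth $C_0\bar n$ certify whatever unlimited orderings certify at depth $m$. Theorem 1 shows that no smaller order of depth does this for every score.

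**Corollary 2 (One distribution).** *Fix $0<\eta\le1/4$. Consider the least $n$ such that each $R\in\mathcal P_{m,d}$ can be estimated from $n$ draws of $p$, with root mean squared error at most $\eta$ for every $p\in\Delta_d$. Up to constants depending only on $\eta$, it equals*
$$\frac{m^2D}{\log^2(2D)}.$$
*In particular, it has order $m^3/\log^2m$ when $d\ge m\ge2$.*

Appendix D deduces these statements from the results of the next two sections.

## 4 A JACKKNIFE THAT CERTIFIES

Let $\widehat p_s$ be the empirical law of the first $s$ answers in a cluster. For $n\ge m$, a polynomial $R$ of degree at most $m$ has a unique unbiased estimator that is symmetric in the $n$ answers. Denote it by $U_nR$.

**Theorem 2 (Range and variance on every alphabet).**

*(a) For $n\ge4m$ there are sizes $s_0,\dots,s_m\le n$ and weights $w_0,\dots,w_m$, depending only on $m$ and $n$, such that $\sum_jw_jR(\widehat p_{s_j})$ is unbiased for every polynomial $R$ of degree at most $m$, and*
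$$\sum_j|w_j|\le\exp\big(11\sqrt{m^3/n}\big).\tag{3}$$
*Its average over permutations of the answers is $U_nR$.*

*(b) For $n\ge32m$, $R\in\mathcal P_{m,d}$ and $p\in\Delta_d$,*
$$\operatorname{Var}_p(U_nR)\le\frac{32m^2}{n}\exp\left(\frac{8m^2}{n}+70m\sqrt{\frac Dn}\right).\tag{4}$$

The estimator is a generalized jackknife (Schucany et al., 1971; Jiao & Han, 2020). Its reciprocal sample sizes are quadratically spaced, as in Zhandry's argument. We shift and round them so that all sizes stay below $n$ without a logarithmic loss in the exponent. Appendix A gives the calculation.

The prefactor $m^2/n$ in (4) is essential. It is about $1/m$ at cubic depth, and so it absorbs an exponential factor of polynomial size. This is why depth $m^3/\log^2m$ suffices even without surplus orderings. Appendix B obtains the prefactor by applying a second-moment bound to the *gradient* of the score.

The resulting gate thresholds a median of group means of $U_nR$. Since $U_nR$ is bounded and exactly unbiased, it can also be rescaled and used in the affine e-process of Anonymous (2027, Eq. 12).

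## 5 A SCORE THAT REQUIRES NEARLY CUBIC DEPTH

**Theorem 3 (Hard score).** *There is an absolute constant $C_1\ge1$ with the following property. Let $B,k,N$ be positive integers with $B\ge k\ge C_1\log(2B)$ and $N\ge16$. Then there are a polynomial $R$ of degree at most $C_1(kN+B)$, with $|R|\le1$ on $\Delta_{3B}$, and laws $P_0,P_1$ such that*
$$\mathbb E_{P_1}R-\mathbb E_{P_0}R\ge1,\qquad \mathrm{TV}(M^n_{P_0},M^n_{P_1})\le e^{-k/C_1}\quad\text{for all }n\le BN^2/C_1.$$

The dimension $B$ adds to the degree but multiplies the depth. Taking $B$ of order $m$ and $N$ of order $m/k$ gives depth of order $m^3/k^2$.

The construction works with $u=\sqrt p$ on the unit sphere. Both laws live on a $B$-dimensional torus at distance about $1/N$ from the uniform point. One law is uniform on this torus, and the other is tilted by a random polynomial of degree $k$. A second-moment argument of the kind used for spiked tensors (Montanari et al., 2015; Perry et al., 2020) shows that the tilt is nearly invisible. A Chebyshev polynomial then magnifies the torus to unit scale.

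The remaining obstacle is that a polynomial in $\sqrt p$ need not be a polynomial in $p$. Summing over all $2^{3B}$ sign changes repairs this but can destroy boundedness. We control the sum with a localizing polynomial of degree only $O(B)$. Appendix C contains the proof.

## 6 DISCUSSION AND CONCLUSION

Identification depth can substantially understate certification depth. When $\kappa$ is at most polynomial in $m$, the worst-case relation is nearly quadratic for verifier bits and nearly cubic for large answer sets. No alphabet makes it worse than cubic, and one family of jackknife weights is optimal up to constants throughout.

The constants have not been optimized, and we claim no practical speedup. The extremal score is obtained by a probabilistic argument and uses the answer labels. Our upper bounds apply to label-invariant scores, but we do not determine the sharp exchange for that smaller class.

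## A JACKKNIFE WEIGHTS

Write $(s)_b=s(s-1)\cdots(s-b+1)$.

*Proof of Theorem 2(a).* Expand a degree-$k$ monomial of $\widehat p_s$ as a sum over $k$ sample positions, and group the terms by which positions coincide. A pattern with $b$ distinct positions contributes $(s)_b/s^k$ times an expectation that does not depend on $s$. Therefore, for integers $s\ge1$, the quantity $\mathbb E_pR(\widehat p_s)$ is a polynomial in $1/s$ of degree at most $m$. Its constant term comes from the patterns with $b=k$ and equals $R(p)$.

Lagrange extrapolation to zero now shows that any distinct sizes $s_0,\dots,s_m$ give an unbiased estimator with weights
$$w_j=\prod_{i\ne j}\frac{s_j}{s_j-s_i}.$$

Put $\tau=\sqrt{8m^3/n}$ and $z_j=4m^3/(\tau^2+j^2)$, so that $z_0=n/2$. Round the *gaps* upward:
$$s_m=\lceil z_m\rceil,\qquad s_j=s_{j+1}+\lceil z_j-z_{j+1}\rceil\quad(j<m).$$
Then $|s_i-s_j|\ge|z_i-z_j|$ and $1\le s_j\le z_j+2m\le n$. Hence
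$$|w_j|\le\Big(1+\frac{2m}{z_j}\Big)^m\prod_{i\ne j}\frac{z_j}{|z_j-z_i|}\le e^{(\tau^2+j^2)/(2m)}\prod_{i\ne j}\frac{\tau^2+i^2}{|i^2-j^2|}.$$
With $a_0=1$ and $a_j=2$ for $j\ge1$, the last product equals
$$a_j\,\frac{\tau^2}{\tau^2+j^2}\cdot\frac{(m!)^2}{(m-j)!\,(m+j)!}\cdot\prod_{i=1}^m\Big(1+\frac{\tau^2}{i^2}\Big).$$
The factorial ratio is $\prod_{i=1}^j(1-j/(m+i))\le e^{-j^2/(2m)}$. The final product is at most $\sinh(\pi\tau)/(\pi\tau)$. Since $\sum_{j\in\mathbb Z}\tau^2/(\tau^2+j^2)=\pi\tau\coth(\pi\tau)$, we obtain
$$\sum_j|w_j|\le e^{4m^2/n}\cosh(\pi\tau).$$
For $n\ge4m$ we have $4m^2/n\le2\sqrt{m^3/n}$. Together with $2+\pi\sqrt8<11$, this proves (3).

Averaging over permutations preserves unbiasedness. A symmetric unbiased estimator is unique because the multinomial probabilities are linearly independent functions of $p$. ∎

## B THE VARIANCE BOUND

In this appendix, polynomials may take values in a finite-dimensional Hilbert space, complexified when necessary. Call such a polynomial *normalized* if its degree is at most $m$ and its norm is at most one on $\Delta_d$.

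By restricting to a face, assume that all entries of $p$ are positive. If the face is a single point, the variance is zero. Give the space $\mathcal T=\{h:\sum_ih_i=0\}$ the norm
$$\|h\|_p^2=\sum_i|h_i|^2/p_i.$$

### B.1 Growth away from the simplex

The next lemma follows from the extremal function of the simplex (Baran, 1992). We include a direct proof.

**Lemma 1.** *If $R$ is normalized and $h\in\mathbb C^d$ has sum zero, then*
$$\|R(p+h)\|\le e^{m\|h\|_p},\qquad \|\nabla R(p)h\|\le em\|h\|_p.$$

*Proof.* Choose $x,y\in\mathbb R^d$ with $(x_j+\mathrm iy_j)^2=p_j+h_j$ for every $j$. Summing gives $|x|^2-|y|^2=1$ and $\langle x,y\rangle=0$. If $y=0$, then $p+h\in\Delta_d$ and the first bound holds. Otherwise $x=a\cosh t$ and $y=b\sinh t$ for orthonormal vectors $a,b$ and some $t>0$.

With squares taken coordinatewise, $\vartheta\mapsto R((a\cos\vartheta+b\sin\vartheta)^2)$ is a trigonometric polynomial of degree at most $2m$. Its norm is at most one on the real line. By the maximum principle, its value $R(p+h)$ at $\vartheta=\mathrm it$ has norm at most $e^{2mt}$. Moreover,
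$$\cosh2t=\sum_j|p_j+h_j|\le\sum_j\frac{|p_j+h_j|^2+p_j^2}{2p_j}=1+\frac{\|h\|_p^2}{2}\le\cosh\|h\|_p.$$
This proves the first bound. The second is Cauchy's estimate for $\zeta\mapsto R(p+\zeta h)$ on the circle $|\zeta|=1/(m\|h\|_p)$. ∎

### B.2 A generating function for derivatives

Let $\|\nabla^kR(p)\|$ be the Hilbert–Schmidt norm of the $k$th derivative on $(\mathcal T,\|\cdot\|_p)$, and define
$$G_R(t)=\sum_{k=0}^m\frac{t^k}{k!}\|\nabla^kR(p)\|^2.$$

Write $Y_1,\dots,Y_n$ for the answers. The Hoeffding (1948) decomposition is the orthogonal sum $U_nR=\sum_{S\subseteq[n]}\psi_{|S|}(Y_S)$, where each $\psi_k$ is symmetric and centered in every argument. The map $h\mapsto h/p$ is an isometry from $\mathcal T$ onto the centered functions in $L^2(p)$. Unbiasedness gives
$$R(p+h)=\mathbb E_p\Big[U_nR\prod_{i=1}^n\big(1+(h/p)(Y_i)\big)\Big]=\sum_k\binom nk\big\langle\psi_k,(h/p)^{\otimes k}\big\rangle.$$
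Thus $\nabla^kR(p)=(n)_k\psi_k$ under this isometry, and
$$\mathbb E_p\|U_nR\|^2=\sum_{k=0}^m\frac{\|\nabla^kR(p)\|^2}{k!\,(n)_k}.\tag{5}$$

**Lemma 2.** *If $R$ is normalized and $n\ge32m$, then*
$$G_R(8/n)\le\exp\big(8m^2/n+70m\sqrt{D/n}\big).$$

*Proof.* Let $n'=\lfloor n/8\rfloor$, so that $n'\ge4m$ and $n'\ge n/10$. By the triangle inequality, (3) also bounds $\|U_{n'}R\|$ for vector-valued $R$. Hence (5) gives
$$G_R(8/n)\le G_R(1/n')\le\mathbb E_p\|U_{n'}R\|^2\le e^{22\sqrt{m^3/n'}}\le e^{70\sqrt{m^3/n}}.$$
This settles the case $D=m$.

For $D=d$, let $Z$ have independent standard complex Gaussian coordinates in an orthonormal basis of $\mathcal T$. Distinct monomials in these coordinates are orthogonal, and $\mathbb E|Z^a|^2=a!$ for each multi-index $a$. Therefore $G_R(t)=\mathbb E\|R(p+\sqrt tZ)\|^2$.

The variable $\|Z\|_p$ has mean at most $\sqrt d$ and is a $2^{-1/2}$-Lipschitz function of standard real Gaussians. Lemma 1 and Gaussian concentration yield
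$$G_R(t)\le\mathbb Ee^{2m\sqrt t\|Z\|_p}\le e^{2m\sqrt{td}+m^2t}.$$
Set $t=8/n$. ∎

### B.3 Passing to the gradient

*Proof of Theorem 2(b).* Keep $p$ fixed. For $q\in\Delta_d$, define
$$V(q)=\nabla R\big((p+q)/2\big),$$
regarded as an element of the dual of $(\mathcal T,\|\cdot\|_p)$. Since $\|h\|_{(p+q)/2}\le\sqrt2\|h\|_p$, Lemma 1 at the point $(p+q)/2$ gives $\|V(q)\|\le\sqrt2em\le4m$. Thus $V/(4m)$ is normalized. Also $\nabla^kV(p)=2^{-k}\nabla^{k+1}R(p)$.

Put $t=2/n$. For $k\le m$ we have $1/(n)_k\le t^k$, so (5) gives
$$\operatorname{Var}_p(U_nR)\le\sum_{k\ge1}\frac{t^k}{k!}\|\nabla^kR(p)\|^2\le t\sum_{k\ge0}\frac{t^k}{k!}\|\nabla^{k+1}R(p)\|^2=t\,G_V(4t).$$
Applying Lemma 2 to $V/(4m)$ proves (4). ∎

## C CONSTRUCTION OF THE HARD SCORE

By choosing $C_1$ large, we may assume that $k$ and $B$ exceed any fixed constant.

Index the answers by pairs $(j,a)$ with $1\le j\le B$ and $a\in\{0,1,2\}$. Let $\mathbb S$ be the unit sphere of $\mathbb R^{3B}$, and let $u_0=(3B)^{-1/2}(1,\dots,1)$. Set $\theta=\pi/(2N)<1/10$. For $\xi\in(\mathbb R/2\pi\mathbb Z)^B$, define
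$$x(\xi)_{j,a}=\sqrt{\tfrac{2}{3B}}\cos\big(\xi_j+\tfrac{2\pi a}{3}\big),\qquad u(\xi)=u_0\cos\theta+x(\xi)\sin\theta,\qquad p(\xi)=u(\xi)^2.$$
The vector $x(\xi)$ has unit length and is orthogonal to $u_0$. Hence $u(\xi)\in\mathbb S$ and $p(\xi)\in\Delta_{3B}$. Furthermore,
$$\rho(\xi,\xi'):=\langle x(\xi),x(\xi')\rangle=\frac1B\sum_j\cos(\xi_j-\xi_j').\tag{6}$$
Let $\nu$ be the uniform law of $\xi$.

### C.1 A nearly invisible tilt

**Lemma 3.** *There is an absolute constant $\gamma\in(0,1)$ for which the following holds. There are a polynomial $f$ of degree $k$, with $|f|\le1$ on the unit ball, and a law $\nu_1$ for $\xi$ such that*
$$\nu_1\{f(x(\xi))\ge\gamma/2\}\ge0.9,\qquad \nu\{f(x(\xi))\le\gamma/4\}\ge0.9.$$
*The laws $P_1,P_0$ of $p(\xi)$ under $\nu_1,\nu$ satisfy $\mathrm{TV}(M_{P_0}^n,M_{P_1}^n)\le e^{-k/64}$ for all $n\le BN^2/2240$.*

*Proof.* It suffices to treat the largest such $n$. Let
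$$H(x)=\sum_{i_1,\dots,i_k}J_{i_1\dots i_k}x_{i_1}\cdots x_{i_k}$$
have independent standard Gaussian coefficients, so that $\mathbb E_JH(x)H(x')=\langle x,x'\rangle^k$. Put
$$\beta=\tfrac14\sqrt{B\log k},\qquad T(\xi)=\exp\big(\beta H(x(\xi))-\beta^2/2\big).$$
Let $\ell_\xi(y)$ be the probability of a length-$n$ answer sequence $y$ under $p(\xi)$. Define
$$M_0(y)=\int\ell_\xi(y)\,d\nu,\qquad \widetilde M(y)=\int T(\xi)\ell_\xi(y)\,d\nu,\qquad E=\sum_y|\widetilde M(y)-M_0(y)|.$$
Cauchy–Schwarz gives $E^2\le\sum_y(\widetilde M-M_0)^2/M_0$. Taking expectations,
$$\mathbb E_JE^2\le\iint\big(e^{\beta^2\rho^k}-1\big)W\,d\nu\,d\nu,\qquad W(\xi,\xi')=\sum_y\frac{\ell_\xi(y)\ell_{\xi'}(y)}{M_0(y)}.\tag{7}$$
The function $W$ is nonnegative and has integral one.

*A uniform bound on $W$.* Each coordinate $v_i$ of $\sqrt{3B}\,u(\xi)$ satisfies
$$|v_i-1|\le2\theta,\qquad |v_i^2-1|\le5\theta,\qquad \mathbb E_\nu v_i=\cos\theta,\qquad \mathbb E_\nu v_i^2=1.$$
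The inequality $\log v\ge(v-1)-(v-1)^2$, valid for $v\ge1/2$, gives $\mathbb E_\nu\log v_i\ge-3(1-\cos\theta)\ge-3\theta^2/2$. By Jensen's inequality,
$$M_0(y)\ge(3B)^{-n}e^{-3n\theta^2}.$$
Since the $v_i^2$ average to one, we also have
$$(3B)^n\sum_y\ell_\xi(y)\ell_{\xi'}(y)=\Big(1+\frac1{3B}\sum_i(v_i^2-1)(v_i'^2-1)\Big)^n\le e^{25n\theta^2}.$$
Consequently $W\le e^{28n\theta^2}\le e^{70n/N^2}\le e^{B/32}$.

*Tails of the overlap.* Under $\nu\otimes\nu$, (6) is an average of independent symmetric variables in $[-1,1]$. Hoeffding's inequality gives $\mathbb P(|\rho|>1/2)\le2e^{-B/8}$.

For $\zeta$ uniform on $[-\pi,\pi]$, the bound $1-\cos\zeta\ge2\zeta^2/\pi^2$ gives $\mathbb Ee^{-s(1-\cos\zeta)}\le s^{-1/2}$. A Chernoff bound with $s=\sqrt k$ then yields, for $k\ge e^8$,
$$\mathbb P(|\rho|>1-k^{-1/2})\le2(ek^{-1/4})^B\le2k^{-B/8}.$$

Split the integral in (7) into three regions.

- On $|\rho|\le1/2$, use $\iint W=1$. Since $2\beta^2\le B^2\le2^{k/2}$, the contribution is at most $e^{\beta^22^{-k}}-1\le2^{-k/2}$.
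- On $1/2<|\rho|\le1-k^{-1/2}$, we have $\beta^2|\rho|^k\le\beta^2e^{-\sqrt k}\le B/32$. The contribution is at most $2e^{B/32+B/32-B/8}=2e^{-B/16}$.
- On the remaining region, the contribution is at most $2e^{B/32}k^{B/16}k^{-B/8}\le2e^{-B/16}$.

As $B\ge k$, it follows that $\mathbb E_JE^2\le5e^{-k/16}$.

*Size of $H$.* On each great circle, $H$ is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality, $\sup_{\mathbb S}|H|$ is at most twice the maximum of $|H|$ on a geodesic $1/(2k)$-net. There is such a net with at most $(9k)^{3B}$ points. The Gaussian maximal inequality therefore gives $\mathbb E_J\sup_{\mathbb S}|H|\le\beta/(10\gamma)$ for an absolute $\gamma\in(0,1)$.

For fixed $\xi$, the variable $H(x(\xi))$ is standard normal, and weighting by $T(\xi)$ shifts its mean to $\beta$. Hence
$$\mathbb E_J\int T\,\mathbf 1\{H(x(\xi))<\beta/2\}\,d\nu\le e^{-\beta^2/8},\qquad \mathbb E_J\,\nu\{H(x(\xi))>\beta/4\}\le e^{-\beta^2/32}.$$

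*Choice of coefficients.* We have bounded the expectations of four nonnegative variables: $E^2$, $\sup_{\mathbb S}|H|$, and the two just displayed. By Markov's inequality, some $J$ makes each at most ten times its bound. Fix this $J$, and set
$$f=\gamma H/\beta,\qquad z=\int T\,d\nu,\qquad d\nu_1=T\,d\nu/z.$$
By homogeneity, $|f|\le1$ on the unit ball. For large $k$ we have $|z-1|\le E\le e^{-k/64}\le1/2$. The two exceptional probabilities in the lemma are at most $20e^{-\beta^2/8}$ and $10e^{-\beta^2/32}$, both below $0.1$. Finally,
$$\mathrm{TV}(M_0,\widetilde M/z)\le\tfrac12\big(E+|z-1|\big)\le E.\qquad∎$$

### C.2 A localizer of linear degree

For $\sigma\in\{\pm1\}^{3B}$, write $\sigma u$ for the coordinatewise product.

**Lemma 4.** *For each $\eta\in(0,1]$ there is a polynomial $\omega$ of degree at most $C_\eta B$, where $C_\eta$ depends only on $\eta$, such that $\omega(u(\xi))=1$ for all $\xi$ and*
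$$\omega(u)\ge0,\qquad \sum_\sigma\omega(\sigma u)\le1+\eta\qquad(u\in\mathbb S).$$

*Proof.* We first build a fast decreasing polynomial in the sense of Ivanov & Totik (1990). The formula
$$\Phi_M(\sin^2\vartheta)=\frac{\sin^2(M\vartheta)}{M^2\sin^2\vartheta}$$
defines a polynomial of degree $M-1$. It satisfies $\Phi_M(0)=1$ and $0\le\Phi_M(t)\le\min\{1,1/(M^2t)\}$ on $[0,1]$. Put
$$\chi=\prod_{l\ge0:\ 4^l\le B}\big(\Phi_{160\cdot2^l}\big)^{(l+4)\lceil B4^{-l}\rceil}.$$
Its degree is at most $320B\sum_l(l+4)2^{-l}=3200B$. Also $\chi(0)=1$ and $0\le\chi\le1$ on $[0,1]$.

For $1\le i\le B$, choose $l$ with $4^l\le B/i<4^{l+1}$. If $t\ge i/(1600B)$, then $\Phi_{160\cdot2^l}(t)\le1/4$. Therefore
$$\chi(t)\le4^{-(l+4)i}\le(16eB/i)^{-i}\qquad\text{for }\ \frac{i}{1600B}\le t\le1.\tag{8}$$

For $u\in\mathbb S$, write $v=\sqrt{3B}\,u$ and define
$$\mu_j=\frac13\sum_av_{j,a},\qquad r_j=\frac13\sum_av_{j,a}^2,\qquad \Xi(u)=\frac1{4B}\sum_j(\mu_j-\cos\theta)^2.$$
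Since $\mu_j^2\le r_j$ and $\sum_jr_j=B$, we have $0\le\Xi\le1$. Choose positive integers $b_1,b_2$ with $0.996^{b_1}\le1/8$ and $16^{1-b_2}\le\eta$, and set
$$\omega(u)=\chi(\Xi(u))^{b_2}\prod_jr_j^{b_1}.$$
This polynomial has degree $O_\eta(B)$ and is nonnegative on $\mathbb S$. At $u(\xi)$, every $\mu_j$ equals $\cos\theta$ and every $r_j$ equals one, so $\omega=1$.

It remains to bound the sum over signs. Fix $u\in\mathbb S$. Call block $j$ *heavy* if $r_j>1.1$, and let $h$ be the number of heavy blocks. Sign changes do not affect the $r_j$. The function $re^{1-r}$ is at most one for $r\ge0$ and at most $0.996$ for $r>1.1$. Hence
$$\prod_jr_j^{b_1}=\prod_j\big(r_je^{1-r_j}\big)^{b_1}\le8^{-h}.$$

Call a nonheavy block of $\sigma u$ *aligned* if its mean $\mu_j$ is at least $0.9$. A nonheavy block with a nonpositive entry has $\mu_j\le\sqrt{2r_j/3}<0.9$. Thus at most one of its eight sign patterns is aligned.

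Consequently, at most $8^h\binom Bi8^i$ sign vectors leave exactly $i$ nonheavy blocks unaligned. For each of them, $\Xi(\sigma u)\ge i/(1600B)$, because $\cos\theta\ge0.95$. By (8),
$$\sum_\sigma\omega(\sigma u)\le1+\sum_{i=1}^B(8eB/i)^i(16eB/i)^{-b_2i}\le1+16^{1-b_2}\sum_{i\ge1}2^{-i}\le1+\eta.\qquad∎$$

### C.3 Return to the simplex

*Proof of Theorem 3.* Take $f,P_0,P_1$ from Lemma 3, and take $\omega$ from Lemma 4 with $\eta=\gamma/16$. Let $S_N$ be the Chebyshev polynomial of degree $N-1$ defined by $S_N(\cos\vartheta)=\sin(N\vartheta)/\sin\vartheta$. Set
$$g(u)=f\Big(S_N(\langle u,u_0\rangle)\,\big(u-\langle u,u_0\rangle u_0\big)\Big).$$
Its degree is at most $kN$.

Every $u\in\mathbb S$ has the form $u_0\cos\vartheta+x\sin\vartheta$ with $x$ a unit vector orthogonal to $u_0$. At such a point, $g(u)=f(x\sin N\vartheta)$. Hence $|g|\le1$ on $\mathbb S$. Since $N\theta=\pi/2$, we also have $g(u(\xi))=f(x(\xi))$.

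The polynomial $\frac12\sum_\sigma\omega(\sigma u)g(\sigma u)$ is even in each coordinate. It therefore equals $R_0(u^2)$ for a polynomial $R_0$ of degree $O(kN+B)$. Lemma 4 gives $|R_0|\le1$ on $\Delta_{3B}$.

At $u(\xi)$, the identity sign vector has weight one, so all other sign vectors together have weight at most $\gamma/16$. Thus
$$|2R_0(p(\xi))-f(x(\xi))|\le\gamma/16.$$
It follows that $P_1\{R_0\ge7\gamma/32\}\ge0.9$ and $P_0\{R_0\le5\gamma/32\}\ge0.9$.

By the Weierstrass theorem, there is a polynomial $A:[-1,1]\to[-1,1]$ that is at least $0.9$ on $[7\gamma/32,1]$ and at most $-0.9$ on $[-1,5\gamma/32]$. Its degree is an absolute constant. The score $R=A\circ R_0$ satisfies $\mathbb E_{P_1}R\ge0.71$ and $\mathbb E_{P_0}R\le-0.71$. Taking $C_1$ large enough gives all the stated bounds. ∎

## D PROOF OF THE EXCHANGE LAW

### D.1 Sufficiency

Let $n\ge A\bar n$ with $A\ge42000$. By (2), the exponent in (4) is at most $8L/A+70L/\sqrt A\le L/2$. Also $m^2/n\le L^2/(AD)$. Since $L^2e^{-L/2}\le16/e^2$ and $e^L=D\kappa$,
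$$\operatorname{Var}_p(U_nR)\le\frac{32L^2e^{L/2}}{AD}\le\frac{70\kappa}{A}\le\frac{\kappa}{600}.\tag{9}$$
Under any $P$, the statistic $U_nR$ thus has mean $\mathbb E_PR$ and variance at most $1+\kappa/600\le\kappa/300$.

Form $b=\lceil8\log(1/\alpha)\rceil$ disjoint groups, each containing $\lfloor K/b\rfloor\ge\kappa/(18\varepsilon^2)$ orderings. By Chebyshev's inequality, a group mean has error at least $\varepsilon/2$ with probability at most $1/4$. By Hoeffding's inequality, the median of the group means has such an error with probability at most $e^{-b/8}\le\alpha$. Accept when this median is below $c-\varepsilon/2$. This proves the upper bound in Theorem 1.

### D.2 Necessity

Put $\delta=1/(16\kappa)$. A *hard pair at depth $n$* consists of laws $P_0,P_1$ such that $\mathrm{TV}(M_{P_0}^n,M_{P_1}^n)\le\delta$ and $\mathbb E_{P_1}R-\mathbb E_{P_0}R\ge1$ for some $R\in\mathcal P_{m,d}$.

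**Lemma 5.** *There is an absolute $c_0>0$ such that, for every $\kappa\ge600$, a hard pair exists at every depth $n<c_0\bar n$.*

*Proof.* We first use two answers. Let $p=(\cos^2(\vartheta/2),\sin^2(\vartheta/2),0,\dots,0)$, and give $\vartheta$ the density $(1\pm\cos m\vartheta)/(2\pi)$ on the circle. Let $R$ be the degree-$m$ Chebyshev polynomial of the first kind, evaluated at $2p_1-1$. On this curve $R=\cos m\vartheta$, so the two score means are $\pm1/2$.

For a statistic of $n$ answers that is bounded by one, let $a(\vartheta)$ be its expectation. This is an even trigonometric polynomial of degree at most $n$. For $z=\vartheta+\mathrm iy$,
$$|a(z)|\le\big(|\cos(z/2)|^2+|\sin(z/2)|^2\big)^n=\cosh^ny\le e^{ny^2/2}.$$
The total variation distance between the two cluster laws is the supremum of the Fourier coefficient $|\widehat a(m)|$ over such statistics. It is zero when $n<m$. In general, a contour shift by $m/n$ bounds it by $e^{-m^2/(2n)}$. Since $e^{-2L}\le\delta$, hard pairs exist whenever $n<m$ or $n\le m^2/(4L)$.

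Now set
$$k=\lceil2C_1L\rceil,\qquad B=\lfloor D/(3C_1)\rfloor,\qquad N=\lfloor m/(2C_1k)\rfloor.$$
Suppose $L\le c_1D$ for a sufficiently small absolute $c_1$. Then $B\ge k\ge C_1\log(2B)$ and $N\ge16$. Theorem 3 gives a score of degree at most $m/2+m/3$ on $3B\le d$ answers. Extend it to $\Delta_d$ by merging all surplus answers into the first one. Since $e^{-k/C_1}\le\delta$, this gives hard pairs up to depth $BN^2/C_1$, which is at least a constant multiple of $m^2D/L^2$.

If instead $L>c_1D$, then $m^2D/L^2\le m^2/(c_1L)$, and the two-answer construction already covers this term. In either case, hard pairs exist below a constant multiple of the largest term of $\bar n$. ∎

Given a hard pair, write $M_i=M_{P_i}^n$ and set
$$P_\pm=\frac{1\pm\varepsilon}{2}P_1+\frac{1\mp\varepsilon}{2}P_0.$$
The score means under $P_+$ and $P_-$ differ by at least $\varepsilon$. Their cluster laws $M_\pm$ satisfy
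$$\sum_y\big(\sqrt{M_+}-\sqrt{M_-}\big)^2\le\varepsilon^2\sum_y\frac{(M_1-M_0)^2}{M_1+M_0}\le2\varepsilon^2\delta.$$
Their Hellinger affinity is therefore at least $1-\varepsilon^2\delta$. By Le Cam's inequality, the two error probabilities of any test based on $K$ clusters sum to at least
$$\tfrac12(1-\varepsilon^2\delta)^{2K}\ge\tfrac12e^{-4K\varepsilon^2\delta}=\tfrac12\alpha^{1/4}>2\alpha,$$
where the last step uses $\alpha\le1/8$. So no gate exists for the cutoff $c=\mathbb E_{P_+}R$. This completes the proof of Theorem 1. ∎

### D.3 Identification width and the corollaries

*Proof of (1).* The probabilities of length-$m$ answer sequences span the polynomials of degree at most $m$ on $\Delta_d$. Thus $M_P^m=M_{P'}^m$ exactly when $P$ and $P'$ agree on those polynomials. This gives "$\le$" in (1).

If the approximation error is positive, the Hahn–Banach and Riesz theorems give a signed measure of total variation norm one that annihilates these polynomials and integrates $F$ to that error. Its positive and negative parts each have mass $1/2$. Doubling them gives two laws that attain equality. ∎

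*Proof of Corollary 1.* Let $R$ attain the minimum in (1), and write $\Omega=\Omega_m(F)$. Then $|F-R|\le\Omega/2\le1$, so $R/2\in\mathcal P_{m,d}$. Use the gate of Theorem 1 for $R/2$ at cutoff $c'=c/2-\Omega/4$. If $\mathbb E_PF\ge c$, then $\mathbb E_PR/2\ge c'$. If $\mathbb E_PF\le c-\Omega-2\varepsilon$, then $\mathbb E_PR/2\le c'-\varepsilon$. ∎

*Proof of Corollary 2.* Take $\kappa=600$ in (2). Then $L$ has order $\log(2D)$ and $L^2=O(D)$, so $\bar n$ has order $m^2D/\log^2(2D)$. Choosing $A=42000/\eta^2$ in (9) proves the upper bound.

For the lower bound, take a hard pair from Lemma 5 and clip any proposed estimator to $[-1,1]$. If its root mean squared error were at most $\eta$ at every $p$, its expectations under the two cluster laws would differ by at least $1-2\eta\ge1/2$. They can differ by at most $2\delta<1/2$, a contradiction. ∎
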